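# When a Hidden Battery Is as Good as an Infinite One in Security Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—A defender that runs on harvested energy must randomize its actions, yet it can play only what its battery allows. This paper asks what it gains by keeping the battery level secret from an attacker who knows all the statistics and sees every action. The setting is any finite zero-sum game with integer energy costs and long-run average reward. The harvest is a finite Markov chain with positive transition probabilities, whose mean avoids finitely many critical values. A hidden battery of finite size is shown to attain exactly the infinite-battery value under a strict comparison of cumulant generating functions and a support condition. The weak form of the comparison is necessary, and without it the loss decays exponentially in the capacity. The exponent is found exactly when surplus energy is worthless or the harvest is burstier than some optimal strategy, and within a factor of two otherwise. For an exposed battery it is always found exactly.**

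***Index Terms*—Energy harvesting, information asymmetry, jamming, large deviations, stochastic dominance, stochastic game.**

## I. Introduction

A legitimate system (LS) facing an intelligent attacker protects itself by being unpredictable. Energy harvesting works against this goal. When the battery is empty the LS must be idle, and when it is full the LS must spend or waste energy. An attacker who can anticipate these moments can exploit them.

He, Dai and Ning [1] model the contest between an energy harvesting transmitter and a jammer as a stochastic game in which the jammer observes the battery. In one experiment the battery report is missing or false with some probability, and the jammer then assumes a full battery. The transmitter benefits, and a closer study is left aside.

However, that benefit is measured against a naive jammer. A rational one sees all the energy that is spent, so it always knows the cumulative usable harvest to within one battery capacity. It is therefore unclear what secrecy is worth against it. This work answers the question, with the following contributions.

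1) Under an explicit strict domination condition, a finite hidden battery incurs *no loss at all*. The weak form of the condition is necessary. An exposed battery incurs a loss at every capacity, unless some optimal strategy never spends more than the smallest harvest.
2) The exponential decay rate of the loss is determined for an exposed battery. For a hidden battery it is determined within a factor of two, and exactly in several cases. These include the game of [1] with a fixed channel and an i.i.d. or positively correlated on/off harvest.
3) The main tool extends the large-sample dominance theorem of Aubrun and Nechita [2] to controlled random walks and Markov sources. It also gives a sharp substitute when dominance fails.

Section II sets up the game, and Section III states the results. Section IV applies them to anti-jamming. Sections V and VI discuss earlier work and open questions. The proofs are in the appendices.

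## II. Problem Formulation and Background

### A. Problem Formulation

In timeslot $n$, the LS and the attacker simultaneously choose actions $a_n\in\mathcal A$ and $o_n\in\mathcal O$ from finite sets, and the attacker pays $R(a_n,o_n)$ to the LS. Action $a$ consumes $c(a)\in\mathbb Z_{\ge0}$ units of energy, and some action is free. With integer capacity $B$, the battery obeys

$$c(a_n)\le b_n,\qquad b_{n+1}=\min\{b_n-c(a_n)+\xi_n,\ B\}.$$

The harvest $\xi_n$ is drawn after the actions are chosen. It is an exogenous Markov chain on a finite set $\mathcal E\subset\mathbb Z_{\ge0}$ with extremes $\xi_{\min}<\xi_{\max}$ and stationary mean $\mu$. All its transition probabilities are at least $p_{\min}>0$. The initial values $b_1\in\{0,\dots,B\}$ and $\xi_0\in\mathcal E$ are arbitrary.

Both players know the model and see past actions, and the LS sees past harvests. In the *exposed* game the attacker also sees past harvests, and hence the battery. In the *hidden* game it does not. In either game,

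$$V(B)=\sup_{\rm LS}\ \inf_{\rm attacker}\ \liminf_{N\to\infty}\frac1N\sum_{n\le N}\mathbb E\,R(a_n,o_n).$$

### B. The Infinite-Battery Benchmark

For a mixed action $x$, let $c(x)$ be its mean cost and let $u(x)=\min_o\sum_a x(a)R(a,o)$. By linear programming duality, there is an energy price $\lambda\ge0$ such that

$$V_\infty\triangleq\max\{u(x):c(x)\le\mu\}=\lambda\mu+\max_x\,[u(x)-\lambda c(x)].\tag{1}$$

Let $\mathcal X$ be the polytope of maximizers on the right. Its elements are called optimal strategies. The *loss* is $\Delta(B)=V_\infty-V(B)$. It will be seen to be nonnegative and to vanish as $B\to\infty$.

The function $\mu\mapsto V_\infty$ is piecewise linear. **Throughout, $\mu$ is assumed not to be one of its finitely many breakpoints.** Then $\lambda$ is the slope at $\mu$, and the solutions of (1) for nearby budgets lie in $\mathcal X$. Hence

$$\min_{x\in\mathcal X}c(x)<\mu,\qquad\text{and}\quad\max_{x\in\mathcal X}c(x)>\mu\ \text{ if }\lambda>0.\tag{2}$$

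To avoid a loss, the LS must keep the law of each action in $\mathcal X$ *given what the attacker knows*. If $\lambda>0$, it must also avoid overflow. Secrecy helps because it lets the actions depend on the harvest without changing that conditional law.

## III. Playing with a Hidden Battery

Let $\Lambda_x(\theta)=\log\sum_a x(a)e^{\theta c(a)}$. Let $\Lambda(\theta)$ be the logarithm of the spectral radius of the matrix $[p(\xi'|\xi)e^{\theta\xi'}]$. Define

$$K_x(\theta)=\frac{\Lambda_x(\theta)}{\theta},\qquad K(\theta)=\frac{\Lambda(\theta)}{\theta},\qquad \underline K(\theta)=\min_{x\in\mathcal X}K_x(\theta),$$

extended continuously to $\theta=0$.

The battery has two sides. The *outage side*, marked $-$, uses the data $(c,\xi)$. The *overflow side*, marked $+$, uses the mirrored data $(-c,-\xi)$ with the same $\mathcal X$. Each definition below applies to either side. The outage side is always *active*, and the overflow side is active when $\lambda>0$.

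### A. Zero Loss with a Finite Battery

*Definition 1:* A side is *dominated* if $\underline K(\theta)\le K(\theta)$ for all real $\theta$. It is *strictly dominated* if both of the following hold:

- for some $\epsilon>0$, $\underline K(\theta)\le K(\theta)-\epsilon/(1+|\theta|)$ for all real $\theta$;
- some $x^\circ\in\mathcal X$ uses only costs at most $\xi_{\max}$, and uses at least one cost at most $\xi_{\min}$.

In the original data, domination of both sides reads $\min_{\mathcal X}K_x\le K\le\max_{\mathcal X}K_x$. The best $x$ may vary with $\theta$. The margin may vanish at infinity, which allows the smallest cost and the smallest harvest both to be zero.

*Proposition 1:*

1) If every active side is strictly dominated, there is a finite $B_0$ such that $\Delta^{\rm hid}(B)=0$ for all $B\ge B_0$.
2) If some active side is not dominated, then $\Delta^{\rm hid}(B)>0$ for all $B$.
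3) $\Delta^{\rm exp}(B)>0$ for all $B$, unless some $x\in\mathcal X$ uses only costs at most $\xi_{\min}$.

*Proof:* See Appendices B and C. ■

### B. The Decay of the Loss

For an active side, let $\tau$ be the infimum of those $T\ge0$ for which

$$\underline K(\theta)\le K\!\left(\frac{\theta}{1-\theta T}\right)\quad\text{whenever }\theta T<1.\tag{3}$$

Let $\sigma$ be the same infimum with (3) required only for $\theta<0$. Let

$$\rho=\inf\{T>0:\underline K(1/T)\le K(-1/T)\}.$$

Monotonicity of $K$ and $\underline K$, together with (2), gives $\sigma\le\tau\le\rho<\infty$. For an inactive side, set all three to zero.

Define the *decay length* $D(B)$ by $\Delta(B)=e^{-B/D(B)}$, with $D(B)=0$ when the loss is zero.

*Proposition 2:* As $B\to\infty$, $D^{\rm exp}(B)\to\rho_-+\rho_+$, and

$$\max\{\tau_-,\ \tau_+,\ \sigma_-+\sigma_+\}\le\liminf D^{\rm hid}(B)\le\limsup D^{\rm hid}(B)\le\tau_-+\tau_+.$$

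In particular, $D^{\rm hid}(B)\to\tau_-+\tau_+$ in each of these cases:

- $\lambda=0$;
- one active side is dominated;
- some $x\in\mathcal X$ has $\Lambda_x\le\Lambda$ everywhere, that is, the harvest is burstier than $x$.

*Proof:* The bounds are proved in Appendices B and C. In the first two cases, one of $\tau_\pm$ is zero. In the third, (3) holds for all $\theta\ge0$ on both sides, so $\tau_\pm=\sigma_\pm$. ■

Thus the hidden loss decays faster than every exponential if and only if every active side is dominated. In the three listed cases, when $\tau_-+\tau_+>0$, secrecy asymptotically multiplies the capacity by $(\rho_-+\rho_+)/(\tau_-+\tau_+)$.

### C. The Rank-Matching Strategy

The LS uses the harvest of one block as the random seed for the actions of the next. A rich block is followed by an expensive plan and a poor block by a cheap one. To an attacker who has not seen the seed, the plan looks like optimal random play.

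A law on $\mathcal A^L$ is *admissible* if each action, given the preceding ones, has its law in $\mathcal X$. Let $S$ be the total cost under this law. Let $W$ be the sum of $L$ consecutive harvests, conditioned on the harvest before them. Write $q_S(v)=\min\{s:\Pr(S\le s)\ge v\}$, and define $q_W$ likewise.

*Lemma 1:* Fix an active side and $T>\tau$. For all large $L$, there is an admissible law such that, whatever the preceding harvest,

$$\int_0^1e^{(q_S(v)-q_W(v))/T}\,dv\le\tfrac12.\tag{4}$$

If the side is strictly dominated, then for all large $L$ a single admissible law satisfies (4) for every $T\in(0,1]$.

*Proof:* See Appendix A. ■

**Algorithm 1: Rank Matching.**

Fix a block length $L$, a law from Lemma 1 for each active side, and a threshold $Z^*$. Plan the free action throughout block 1. At the start of block $k\ge2$:

1) Let $Z_k$ be the battery level at the start of block $k-1$, minus the planned cost $S_{k-1}$ of that block. Select the overflow law if $\lambda>0$ and $Z_k>Z^*$, and the outage law otherwise.
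2) Let $W_{k-1}$ be the harvest of block $k-1$, and let $F$ be its distribution function given the harvest preceding that block. Draw $U$ uniformly from $(F(W_{k-1}-1),F(W_{k-1}))$.
3) Draw a plan from the selected law, conditioned on total cost $S_k=q_S(U)$.
4) Play the plan, replacing any unaffordable action by the free one.

### D. Imperfect Reports and Fading

Suppose that before each slot the attacker receives the true report $(b_n,\xi_{n-1})$, except in an i.i.d. set of slots of density $p$. Withholding and falsifying, which are treated together in [1], then behave differently.

*Proposition 3:* Suppose every active side is strictly dominated and $\rho_->0$.

1) If the exceptional reports are withheld, the loss is positive for all $B$ and all $p<1$.
2) If the LS may replace them unnoticed, the loss is zero when $B\ge B_0$ and $p\ge1-\frac1{(B+1)|\mathcal E|}$.

Next, let the reward depend on a publicly observed channel state $h_n$. Assume that it is an exogenous finite Markov chain with positive transition probabilities, independent of the harvest. In (1), choose one mixed action per state and average reward and cost over the stationary channel law. Let $\lambda$ be the resulting price, and let $\mathcal X_h$ be the set of maximizers of $u_h-\lambda c$.

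*Proposition 4:* Let the harvest be i.i.d. If every active side is strictly dominated for every $\mathcal X_h$, then $\Delta^{\rm hid}(B)=0$ for all large $B$. If some active side is not dominated for some $\mathcal X_h$, then $\Delta^{\rm hid}(B)>0$ for all $B$.

*Proof of Propositions 3 and 4:* See Appendix D. ■

## IV. Application to Anti-Jamming

In [1], the reward is $R(a,o)=ha/(o+N_0)+c_Jo$, where $a$ and $o$ are the transmit and jamming powers. Fix the gain $h$, and let the transmit powers be proportional to the costs $0,1,\dots,A$.

### A. The Exact Exponent

Suppose the harvest chain is reversible with nonnegative eigenvalues. This covers i.i.d. harvests and positively correlated on/off harvests. Then Proposition 2 gives the exact hidden exponent, as follows.

The case $\lambda=0$ is already listed. If $\lambda>0$, then $\mathcal X$ contains every law of mean $\mu$, because $u(x)$ depends only on $c(x)$. Take the law $x$ supported on $\lfloor\mu\rfloor$ and $\lceil\mu\rceil$. For a stationary harvest $\xi$,

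$$\Lambda_x(\theta)\le\log\mathbb E\,e^{\theta\xi}\le\Lambda(\theta).$$

The first inequality is convexity. The second holds because the transition operator dominates the projection onto constants in the positive semidefinite order. Hence the third case applies.

### B. A Numerical Example

As in scenario I of [1], take power steps of 5, $\mathcal O=\{0,5,10\}$, $N_0=0.5$ and $c_J=1$. Let $h=2$. Let the harvest be 0 or 1 and repeat its last value with probability 0.9.

For $A\in\{2,3\}$ one finds $\mathcal X=\{x:c(x)\ge11/40\}$. Constant peak power lies in $\mathcal X$, so the overflow side is strictly dominated and $\rho_+=0$.

Let $A=3$. For $\theta\ge0$, the Bernoulli$(11/40)$ cost has the margin required in Definition 1, by comparison with Bernoulli$(1/2)$. It also serves as $x^\circ$.

For $\theta<0$, put mass $11/120$ on cost 3 and the rest on cost 0. With $z=e^\theta$, this gives $e^{\Lambda_x}=y\triangleq(109+11z^3)/120>0.9$. The characteristic polynomial of the harvest matrix, evaluated at $y$, is

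$$(y-0.9)(y-0.9z)-0.01z=\frac{(1-z)(109-143z-143z^2+1067z^3-121z^4-121z^5)}{14400}.$$

The last factor is at least $109-143z-143z^2+825z^3$, which is positive on $[0,1]$. So $\Lambda_x>\Lambda$ for $\theta<0$, with a positive gap at $-\infty$. Together with (2), this proves strict domination.

For $A=2$, no optimal strategy is silent with probability above $0.8625<0.9$. Domination therefore fails as $\theta\to-\infty$. Evaluating $\rho_-$ and $\tau_-$ numerically gives the following limits.

| Peak power | Exposed decay length | Hidden decay length |
|---|---|---|
| 10 ($A=2$) | about 4.64 | about 0.34 |
| 15 ($A=3$) | about 4.64 | 0, with no loss for $B\ge B_0$ |

At peak power 10, secrecy is asymptotically worth a battery about 13.6 times larger. At peak power 15, it is worth an infinite one.

## V. Related Works

Security games with replenished resources appear in [1] and in [5], which derives channel hopping strategies against a resource-replenishing jammer. Mareddy [6] treats a patroller's battery as a concealable state and studies it through self-play. Renault [7] proves the existence of the uniform value in games with an informed controller. To the best of our knowledge, neither a zero-loss criterion nor a loss exponent for a hidden battery has been given in this literature.

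Without an opponent, Srivastava and Koksal [8] bound the finite-battery loss for concave utilities. In smart metering, a battery is used to reduce information leakage [9]. The exposed coefficient $\rho$ is a controlled version of the classical effective-bandwidth exponent [10], and serves here as the baseline.

The closest mathematical result is that of Aubrun and Nechita [2]. For two walks with bounded i.i.d. steps, they show that strict ordering of the normalized cumulant generating functions on $[-\infty,\infty]$ implies stochastic dominance of all long sums. Fritz [3] extends this to abelian groups and computes relative tail decay rates. Mu, Pomatto, Strack and Tamuz [4] use the same order to characterize monotone additive statistics.

For a single strategy, an i.i.d. harvest and strictly ordered extremes, the second part of Lemma 1 follows from [2]. Lemma 1 adds adaptive control, Markov dependence, and the coefficient $\tau$, whose sharpness is shown by Lemma 3.

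Several proof devices are borrowed. Generating a block of actions from an earlier block of private observations is due to Gossner and Vieille [11]. Lemma 2 uses the follow-the-regularized-leader rule [12]. The cyclic shift argument in Appendix A is a form of the classical cycle lemma.

## VI. Conclusions and Future Works

Secrecy can substitute for energy storage, and under strict domination it removes the finite-battery loss entirely. Several questions remain open. Proposition 1 does not decide whether the loss is exactly zero when domination holds but strict domination fails, and $B_0$ is not optimized. Outside the listed cases, the bounds of Proposition 2 may differ by a factor of up to two. The exponent under fading is also not determined.

## Appendix A: Proof of Lemma 1

Only integrality of the costs and harvests is used here, so the argument covers both sides. Let $c_{\min}$ and $c_{\max}$ be the extreme costs.

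We use standard facts about finite Markov chains [13, Sec. 3.1]. The function $\Lambda$ is analytic and strictly convex, so $K$ increases strictly from $\xi_{\min}$ to $\xi_{\max}$. The average harvest satisfies the large deviation principle with rate $I(w)=\sup_\theta[\theta w-\Lambda(\theta)]$. This rate is finite and continuous on $[\xi_{\min},\xi_{\max}]$. Let $I^\uparrow$ and $I^\downarrow$ be the suprema over $\theta\ge0$ and $\theta\le0$.

If $r$ is the right Perron vector at $\theta$, then

$$H_t(\theta)=e^{\theta(\xi_1+\dots+\xi_t)-t\Lambda(\theta)}\,r(\xi_t)/r(\xi_0)\tag{5}$$

is a mean-one martingale. The eigenvector equation bounds all ratios of entries of $r$ by $1/p_{\min}$. Consequently,

$$\Pr(W\le Lw)\le e^{-LI^\downarrow(w)}/p_{\min},\qquad \Pr(W\ge Lw)\ge e^{-LI^\uparrow(w)-o(L)}.\tag{6}$$

The second bound is the large deviation lower bound for $w<\xi_{\max}$. It also holds at $\xi_{\max}$, since $I(\xi_{\max})=-\log p(\xi_{\max}|\xi_{\max})$. Monotonicity and continuity make it uniform over $w\le\xi_{\max}$.

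The next lemma controls all exponential moments with one rule, although different moments may call for different strategies.

*Lemma 2:* Let $\Gamma$ be convex and Lipschitz on $[0,\theta_1]$. For each $\theta$ in this interval, let $x_\theta\in\mathcal X$ satisfy $\Lambda_{x_\theta}(\theta)\le\Gamma(\theta)$. After $t$ slots with total cost $S_t$, play $x_{\theta(t)}$, where $\theta(t)\in[0,\theta_1]$ maximizes

$$\Psi_t(\theta)=\theta S_t-t\Gamma(\theta)-\tfrac12\sqrt L\,(\theta_1+1-\theta)^2.$$

Then $\mathbb E\,e^{\theta S_t}\le e^{t\Gamma(\theta)+O(\sqrt L)}$, uniformly in $t\le L$ and $\theta\in[0,\theta_1]$.

Suppose also that the slopes of $\Gamma$ and the costs used by $x_{\theta_1}$ are at most $\xi_{\max}$. Then for large $L$, $S_t\le t\xi_{\max}$ surely.

*Proof:* The function $\Psi_t$ is $\sqrt L$-strongly concave, and its increment $g(\theta)=\theta c(a_{t+1})-\Gamma(\theta)$ is Lipschitz. Hence

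$$\max\Psi_{t+1}\le\max\Psi_t+g(\theta(t))+O(L^{-1/2}).$$

The conditional mean of $e^{g(\theta(t))}$ is at most one. Iterating gives the first claim.

If the slack $t\xi_{\max}-S_t$ is below $\sqrt L$, then $\Psi_t$ is increasing. So $\theta(t)=\theta_1$, and the slack cannot fall. Otherwise it falls by at most a constant. It therefore stays nonnegative. ■

Now let $T>\tau$, or let $T=0$ under strict domination. We construct admissible laws such that, for large $L$,

$$q_S(v)\le q_W(v)+T\log\frac1{\min\{v,1-v\}}\quad\text{for all }v\in(0,1),\tag{7}$$

and such that $q_S(v)-q_W(v)\to-\infty$ for each fixed $v$.

Dominated convergence then gives (4) at any parameter $T'>T$. When $T=0$, the integrand in (4) is nondecreasing in $T'$, so the law for $T'=1$ serves all $T'\le1$. Thus the construction proves Lemma 1.

**Step 1: A margin.** Write $\theta'=\theta/(1-\theta T)$. There is $\epsilon>0$ with

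$$\underline K(\theta)\le K(\theta')-\epsilon\Big(T+\frac1{1+|\theta|}\Big)\quad\text{whenever }\theta T<1.\tag{8}$$

For $T=0$ this is assumed. Otherwise, apply (3) at some $T_1\in(\tau,T)$ to get

$$K(\theta')-\underline K(\theta)\ge K(\theta')-K\big(\theta/(1-\theta T_1)\big).$$

The right side is positive for $\theta\ne0$ and has positive limits at $-\infty$ and $1/T$. The left side is continuous, and it is positive at $0$ by (2). This proves (8).

Define

$$\Gamma(\theta)=\max_{w\in[\xi_{\min},\xi_{\max}]}[\theta w-(1-\theta T)I(w)]-\frac{\epsilon\theta}{1+\theta},\qquad\theta\ge0.$$

The maximum equals $\theta K(\theta')$ when $\theta T<1$. The function $\Gamma$ is convex and Lipschitz, with $\Gamma(0)=0$ and $\Gamma'(0)=\mu-\epsilon$.

If $T>0$, take $\theta_1=1/T$. If $T=0$, let $\theta_1\ge1$ be a large constant, fixed in Step 3. Let $x_\theta$ be a vertex of $\mathcal X$ minimizing $\Lambda_x(\theta)$. By (8) and continuity, Lemma 2 applies.

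When $T=0$, its second part applies as well. Indeed, there are finitely many vertices, and any that uses a cost above $\xi_{\max}$ has $K_x(\theta_1)>\xi_{\max}$ for large $\theta_1$. By (8), it is not the minimizer.

**Step 2: The law.** Set $m=0$ if $T>0$, and $m=c_{\max}-c_{\min}$ if $T=0$. Put $n=L-m$. A block is generated in three phases.

(a) Play $x^\circ$ for $m$ slots. If any of these costs exceeds $\xi_{\min}$, skip (b).

(b) Draw an integer $s$ uniformly from $[nc_{\min},n(\mu-\epsilon)]$. Repeatedly play the $x\in\mathcal X$ that maximizes the probability that $n$ independent plays cost at most $s$. Stop when the block ends, or as soon as the first $t$ slots of this phase cost more than $ts/n$.

(c) Fill any remaining slots by the rule of Lemma 2, started afresh.

This law is admissible because $\mathcal X$ is convex.

Let $\nu$ be the number of slots before phase (c). Then $S_\nu\le\nu(\mu-\epsilon)+O(1)$. Since $\Gamma(\theta)\ge\theta(\mu-\epsilon)$, Lemma 2 gives

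$$\mathbb E\,e^{\theta S}\le e^{L\Gamma(\theta)+O(\sqrt L)},\qquad0\le\theta\le\theta_1.\tag{9}$$

When $T=0$, we also have $S_\nu\le\nu\xi_{\max}$. This is clear if (b) is skipped. Otherwise, phase (a) leaves slack at least $m$, and phase (b) overshoots its line by at most $c_{\max}-c_{\min}=m$. Therefore

$$S\le L\xi_{\max}\quad\text{surely, if }T=0.\tag{10}$$

For the lower tail, let $J(w)=\sup_{\theta\le0}\theta(w-\underline K(\theta))$. We claim that

$$\Pr(S\le Lw)\ge e^{-LJ(w)-o(L)}\quad\text{uniformly in }w\ge\xi_{\min}.\tag{11}$$

The function $\theta w-\Lambda_x(\theta)$ is concave in $\theta$ and convex in $x$. The minimax theorem therefore gives

$$J(w)=\min_{x\in\mathcal X}\ \sup_{\theta\le0}\,[\theta w-\Lambda_x(\theta)].$$

By Cramér's theorem for closed half-lines [13, Cor. 2.2.19], $n$ plays of the best fixed strategy cost at most $nw$ with probability at least $e^{-nJ(w)-o(n)}$. This bound is uniform in $w$. Indeed, the probability is monotone in $w$, and $J$ is continuous on the closed half-line where it is finite and vanishes for $w\ge\mu-\epsilon$.

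Suppose $J(w)<\infty$. With probability $\Omega(1/L)$, phase (b) starts with $s=\lfloor n\min\{w,\mu-\epsilon\}\rfloor$. Any $n$ costs with sum at most $s$ have a cyclic shift whose partial sums stay at or below $ts/n$: start just after a maximum of the centered partial sums. So completing the block in phase (b) costs at most a further factor $n$ in probability. On that event, $S\le m\xi_{\min}+s\le Lw$. This proves (11).

**Step 3: Comparison of quantiles.** Put $w=q_W(v)/L$, and define $\ell$ by $\min\{v,1-v\}=e^{-L\ell}$. Inequality (7) is equivalent to $\Pr(S\le L(w+T\ell))\ge v$. All error terms below are uniform in $v$.

*Central quantiles.* Use (6), and use (9) at a small fixed $\theta$. They give $\ell_0>0$ such that, for large $L$, the events $S>L(\mu-\epsilon/2)$ and $W\le L(\mu-\epsilon/4)$ each have probability below $e^{-L\ell_0}$. When $T=0$, $\ell_0$ does not depend on $\theta_1$. Hence

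$$q_S(v)\le q_W(v)-\epsilon L/4\quad\text{for }\ell\le\ell_0.$$

This also proves the divergence for each fixed $v$.

*Lower quantiles: $v=e^{-L\ell}$ with $\ell>\ell_0$.* By (6), $I^\downarrow(w)\le\ell+o(1)$. Note the identity

$$\theta(w-K(\theta'))=(1-\theta T)(\theta'w-\Lambda(\theta')).\tag{12}$$

With (8), it gives for $\theta\le0$

$$\theta\big(w+T\ell-\underline K(\theta)\big)\le\ell+(1+|\theta|T)\Big(o(1)-\frac{\epsilon|\theta|}{1+|\theta|}\Big).$$

For $|\theta|$ below a small constant, the left side is at most $\ell_0/2$. For all other $\theta$, the right side is below $\ell$ by a constant. So $J(w+T\ell)$ is below $\ell$ by a constant, and (11) gives (7).

*Upper quantiles: $1-v=e^{-L\ell}$ with $\ell>\ell_0$.* By (9),

$$\tfrac1L\log\Pr\big(S>L(w+T\ell)\big)\le\Gamma(\theta)-\theta(w+T\ell)+o(1).\tag{13}$$

If $w=\xi_{\max}$ and $T=0$, use (10). If $w=\xi_{\max}$ and $T>0$, take $\theta=1/T$. The right side of (13) is then $-\ell-\epsilon/(1+T)+o(1)$.

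If $w<\xi_{\max}$, then $\Pr(W\ge Lw+1)\le e^{-L\ell}$, and (6) gives $I^\uparrow(w)\ge\ell-o(1)$. Thus $w$ exceeds $\mu$ by a constant. The supremum defining $I^\uparrow(w)$ can therefore be restricted to $\theta'\ge\theta_0'$, for a constant $\theta_0'>0$.

For such $\theta'$, the corresponding $\theta=\theta'/(1+\theta'T)$ satisfies $\epsilon\theta/(1+\theta)\ge2\eta$ for a constant $\eta>0$. By Dini's theorem, there is $\theta_2$ such that the further restriction $\theta'\le\theta_2$ lowers the supremum by at most $\eta$, uniformly in $w$. When $T=0$, choose $\theta_1\ge\theta_2$.

At the restricted maximizer, (12) bounds the right side of (13) by $-\ell+\eta-2\eta+o(1)<-\ell$. This proves (7). ■

## Appendix B: Upper Bounds in Propositions 1 and 2

Run Algorithm 1 with laws that satisfy (4) at parameters $T_-$ and $T_+$. Let $\mathcal G_k$ be generated by the harvests of blocks up to $k-2$ and the plans of blocks up to $k-1$.

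The variable $Z_k$ is $\mathcal G_k$-measurable. Given $\mathcal G_k$, the variable $U$ is uniform. So the plan for block $k$ has exactly the selected law, and $(S_k,W_{k-1})=(q_S(U),q_W(U))$. Mirroring both variables preserves this monotone coupling.

**Outage and overflow are rare.** Put $d=3L(c_{\max}+\xi_{\max})$ in the original data. Then $|Z_{k+1}-Z_k|\le d$. A replaced action in block $k-1$ requires $Z_k<d$, and an overflow there requires $Z_k>B-d$.

Take $d\le Z^*\le B-d$. If $Z_k\le Z^*$, block $k-1$ has no overflow, so $Z_{k+1}\ge Z_k+W_{k-1}-S_k$. If $Z_k>Z^*$, it has no replacement, and the reverse inequality holds. By (4), $\Phi_k=e^{(Z^*-Z_k)/T_-}$ satisfies

$$\mathbb E[\Phi_{k+1}\mid\mathcal G_k]\le\tfrac12\Phi_k+e^{d/T_-}.$$

Markov's inequality gives $\limsup_k\Pr(Z_k<d)\le2e^{(2d-Z^*)/T_-}$. If $\lambda>0$, the mirrored argument gives $\limsup_k\Pr(Z_k>B-d)\le2e^{(2d-B+Z^*)/T_+}$.

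**The reward.** Fix an attacker and condition on its private randomness. For a slot $n$ in block $k$, let $a_n'$ be the planned action. Let $o_n'$ be what the attacker would play if blocks $k-1$ and $k$ had so far followed their plans.

Then $o'_n$ is determined by $\mathcal G_k$ and the earlier planned actions of block $k$. Given these, $a'_n$ has its law in $\mathcal X$. Hence

$$\mathbb E[R(a_n',o_n')-\lambda c(a_n')]\ge V_\infty-\lambda\mu.$$

The actual pair of actions differs from $(a'_n,o'_n)$ only if a replacement occurs in one of these two blocks. Moreover, the long-run mean cost is $\mu$ minus the mean overflow. Therefore

$$\Delta^{\rm hid}(B)\le C\Big(e^{(2d-Z^*)/T_-}+\lambda\,e^{(2d-B+Z^*)/T_+}\Big),\tag{14}$$

where $C$ depends only on the game.

Under strict domination, take $B>4d$ and $Z^*=B/2$, and let $T_\pm\downarrow0$ with the laws fixed. Since $\Delta\ge0$ (Appendix C), this proves Proposition 1(1).

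In general, take any $T_\pm>\tau_\pm$. Set $Z^*=BT_-/(T_-+T_+)$ if $\lambda>0$, and $Z^*=B-d$ if $\lambda=0$. Then (14) gives $\limsup D^{\rm hid}\le\tau_-+\tau_+$.

**The exposed game.** For $T>\rho$, some $x\in\mathcal X$ has $K_x(1/T)<K(-1/T)$. Draw the plan i.i.d. from $x$, independently of $W_{k-1}$. By (5), $\mathbb E\,e^{(S-W)/T}\le1/2$ for large $L$. Each planned action has law $x$ even given all past harvests. The same argument then gives $\limsup D^{\rm exp}\le\rho_-+\rho_+$. ■

## Appendix C: Lower Bounds in Propositions 1 and 2

Fix a strategy of the LS. Recursively, let $x_n$ be the law of $a_n$ given the attacker's observations, and let the attacker best respond to it. Let $\bar x_n$ be a point of $\mathcal X$ nearest to $x_n$ in total variation. Since $u-\lambda c$ is concave and piecewise linear, Hoffman's error bound [14] gives $\kappa>0$ with

$$u(x)-\lambda c(x)\le V_\infty-\lambda\mu-\kappa\,\mathrm{dist}(x,\mathcal X).$$

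Using $a_n$, $x_n$ and fresh randomness, construct $\bar a_n$ with conditional law $\bar x_n$, maximally coupled to $a_n$. Add it to the attacker's filtration. This changes no later $x_n$.

Call slot $n$ *bad* if $\bar a_n\ne a_n$, or if $\lambda>0$ and energy overflows in it. An overflow wastes at least one unit. By conservation of energy, there is $\kappa'>0$ with

$$NV_\infty-\sum_{n\le N}\mathbb E\,R(a_n,o_n)\ge\kappa'\sum_{n\le N}\Pr(n\text{ is bad})-O(B+1).\tag{15}$$

In particular, $\Delta\ge0$. If every window of $n$ slots contains a bad slot with probability at least $\pi$, the loss is at least $\kappa'\pi/n$.

Fix a window and number its slots from 1. Let $S_t=\sum_{i\le t}c(\bar a_i)$ and $W_t=\sum_{i\le t}\xi_i$. As long as no slot is bad,

$$S_t-W_t\le b_1,\qquad\text{and}\quad W_t-S_t\le B-b_1\ \text{ if }\lambda>0.\tag{16}$$

*Lemma 3:* Fix an active side and $T>0$. Let $E_0$ be an event determined by $b_1$, with probability at least $1/2$. Assume one of the following:

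(i) the game is hidden, $T<\tau$, and $E_0$ is the sure event;

(ii) the game is hidden and $T<\sigma$;

(iii) the game is exposed and $T<\rho$.

Then there is a constant $C$, independent of $B$, the strategy and the window, such that for $0\le y\le B$,

$$\Pr\Big(E_0,\ \max_{t\le C(B+1)}(S_t-W_t)>y\Big)\ge(B+2)^{-C}e^{-y/T}.$$

*Proof:* In cases (i) and (ii), choose $\theta\ne0$ violating (3), with $\theta<0$ in case (ii). Put $\theta'=\theta/(1-\theta T)$, so that $1/\theta-1/\theta'=T$. In case (iii), put $\theta=1/T=-\theta'$. In all cases, $\delta\triangleq\underline K(\theta)-K(\theta')>0$.

Let $H_t=H_t(\theta')$ be as in (5), and let

$$G_t=\exp\Big(\theta S_t-\sum_{i\le t}\Lambda_{\bar x_i}(\theta)\Big).$$

Both are mean-one martingales, $G$ for the attacker's filtration and $H$ for the full filtration. Their logarithms have bounded increments, and

$$S_t-W_t\ge t\delta+\frac{\log G_t}{\theta}-\frac{\log H_t}{\theta'}-O(1).$$

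In the hidden game, set $(M,M')=(G,H)$ if $\theta>0$, and $(M,M')=(H,G)$ if $\theta<0$. In the exposed game, set $M=M'=GH$. This product is a martingale, because $\xi_t$ and $\bar a_t$ are independent given the attacker's past.

In every case, $M$ remains a martingale after conditioning on $E_0$. For a constant $C_1$ and any $n\ge1$,

$$S_t-W_t\ge t\delta+T\log M_t-C_1\log 8n\quad\text{on }\{M'_t\le8nM_t\}.\tag{17}$$

Choose $n=O(B+1)$ with $n\delta-T\log4>B+C_1\log8n$. Let $\nu$ be the first $t\le n$ at which the right side of (17) exceeds $y$, with $\nu=n$ if there is none.

By optional stopping, $dQ=M_\nu\,d\Pr(\cdot\mid E_0)$ defines a probability measure. It satisfies $Q(M_\nu<1/4)\le1/4$ and

$$Q(M'_\nu>8nM_\nu)\le\frac1{8n}\sum_{t=1}^n\mathbb E[M'_t\mid E_0]\le\frac14.$$

Outside these two events, the threshold is crossed by the choice of $n$, and (17) gives $S_\nu-W_\nu>y$. So this last event has $Q$-probability at least $1/2$.

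The threshold was not crossed at time $\nu-1$. Hence $\log M_\nu\le(y+C_1\log8n)/T+O(1)$. Changing back from $Q$ proves the lemma. ■

Apply case (i) with $y=B$. By (15) and (16), on any active side and for $0<T<\tau$,

$$\Delta^{\rm hid}(B)\ge(B+2)^{-C'}e^{-B/T}\quad\text{for all }B.$$

This gives the lower bounds $\tau_\pm$ in Proposition 2. A side that is not dominated has $\tau>0$ by continuity, which proves Proposition 1(2).

Case (iii) gives the same bound in the exposed game for $T<\rho$. Now $\rho_-=0$ forces $\underline K(\infty)\le\xi_{\min}$. Some vertex of $\mathcal X$ then uses only costs at most $\xi_{\min}$. This proves Proposition 1(3).

It remains to obtain the sums $\sigma_-+\sigma_+$ and $\rho_-+\rho_+$ when both terms are positive. Take positive $T_\pm$ below the respective terms, and let $y$ be a median of $b_1$. Apply case (ii) or (iii) twice:

- on the outage side, with $E_0=\{b_1\le y\}$ and level $y$;
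- on the overflow side, with $E_0=\{b_1\ge y\}$ and level $B-y$.

By (16), either event forces a bad slot. Finally,

$$\max\{e^{-y/T_-},e^{-(B-y)/T_+}\}\ge e^{-B/(T_-+T_+)}.$$

Together with (15), this completes the proof. ■

## Appendix D: Proofs of Propositions 3 and 4

*Proposition 3.* For part 1, condition on the arrival of all $n+1$ reports that span a window. This event has probability $(1-p)^{n+1}>0$. Future arrivals are independent of the past, so the conditional laws $\bar x_t$ are unchanged. The attacker sees every harvest of the window, so $GH$ is again a martingale. Lemma 3(iii), with the sure event, and (15) give a positive loss.

For part 2, there are $(B+1)|\mathcal E|$ possible reports. The true one is forced with probability $1-p$, which is at most its uniform share. The LS can therefore make every report uniform and independent of the play. The reports then give the attacker only independent randomness, and Proposition 1(1) applies. ■

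*Proposition 4.* For sufficiency, divide the battery into one initially empty compartment per channel state. Run a separate copy of Algorithm 1 on the slots with state $h$, using only the harvest of those slots. The true battery level is never below the sum of the compartments. Given the channel path, the copies are independent and each has an i.i.d. harvest. Strict domination implies (2) for each $\mathcal X_h$, so Appendix B applies to every copy. Averaging over $h$ gives zero loss.

For necessity, (15) holds with $\mathcal X_{h_n}$ in slot $n$. Suppose domination fails for $\mathcal X_h$. By continuity, (3) is then violated at some $\theta\ne0$ and some small $T>0$. Condition on the channel being $h$ throughout a window. For fixed $B$, this event has probability bounded away from zero, and it alters neither the laws $\bar x_t$ nor the law of the harvest. The proof of Lemma 3(i) then gives a positive loss. ■

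## References

[1] X. He, H. Dai, and P. Ning, "Faster learning and adaptation in security games by exploiting information asymmetry," *IEEE Trans. Signal Process.*, 2016, doi:10.1109/TSP.2016.2548987.

[2] G. Aubrun and I. Nechita, "Stochastic domination for iterated convolutions and catalytic majorization," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, no. 3, 2009.

[3] T. Fritz, "The asymptotic comparison of random walks on topological abelian groups," arXiv:2004.13655.

[4] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "Monotone additive statistics," arXiv:2102.00618.

[5] Q. Wang, S.-P. Sheng, J. Abernethy, and M. Liu, "Jamming defense against a resource-replenishing adversary in multi-channel wireless systems," *Proc. WiOpt*, 2014.

[6] S. K. R. Mareddy, "Energy as a concealable state in adversarial UAV patrolling: Formulation, an energy-security threshold, and the limits of self-play," arXiv:2608.26518.

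[7] J. Renault, "The value of repeated games with an informed controller," *Math. Oper. Res.*, vol. 37, no. 1, 2012.

[8] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," arXiv:1009.0569.

[9] S. Li, A. Khisti, and A. Mahajan, "Information-theoretic privacy for smart metering systems with a rechargeable battery," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, 2018.

[10] C.-S. Chang, "Stability, queue length, and delay of deterministic and stochastic queueing networks," *IEEE Trans. Autom. Control*, vol. 39, no. 5, 1994.

[11] O. Gossner and N. Vieille, "How to play with a biased coin?" *Games Econ. Behav.*, vol. 41, no. 2, 2002.

[12] S. Shalev-Shwartz, "Online learning and online convex optimization," *Found. Trends Mach. Learn.*, vol. 4, no. 2, 2012.

[13] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

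[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, no. 4, 1952.
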